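\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cvx}{\Theta^{\mathrm{cvx}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}

\title{Nearly Optimal Two-Layer ReLU Networks:\\ Sharp and Width-Independent Stability of the Convex Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
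\maketitle

\begin{abstract}
Wang, Lacotte and Pilanci showed that, above a critical width, every global minimizer of a two-layer ReLU network with weight decay comes from a solution of a convex program. We extend this characterization to approximate minimizers and to all widths. A network with excess loss $\eps$ lies within $C\eps^{1/4}$ of an optimal network of the same width, and the two predictors differ by at most $C\eps^{1/2}$ on the unit ball. The constant does not depend on the width, and nothing is assumed about the data or about uniqueness of the solution. In addition, (i) for smooth losses we determine the best exponent for every dataset and every width, and it is either $1/2$ or $1/4$; (ii) we prove a width-independent gradient inequality at all loss levels, which bounds the length of every subgradient trajectory; (iii) for the squared loss and any number of outputs, we show that above the critical width the exponent is $1/2$ for almost all labels, again with a width-independent constant; and (iv) we construct $3k+8$ samples in dimension four, with two outputs, on which the exponent is at most $2^{-k}$.
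\end{abstract}

\section{Introduction}

Fix a data matrix $X\in\R^{n\times d}$, a weight decay $\beta>0$, and a convex loss $\ell:\R^n\to\R$ that is bounded below and incorporates the labels. A network of width $m$ is a list of neurons $\theta=((u_j,\alpha_j))_{j\le m}\in\Theta_m=(\R^d\times\R)^m$. It computes $f_\theta(x)=\sum_j\alpha_j\sigma(\ip{x}{u_j})$, where $\sigma(t)=\max\{t,0\}$. The training problem is
\begin{equation}\label{eq:train}
\cP_m^*=\min_{\theta\in\Theta_m}\Big\{\cL(\theta):=\ell(F(\theta))+\frac\beta2\|\theta\|^2\Big\},\qquad F(\theta)=\sum_{j=1}^m\sigma(Xu_j)\alpha_j .
\end{equation}
Its set of minimizers is $\Theta_m^*$, and the \emph{excess loss} of $\theta\in\Theta_m$ is $\eps(\theta)=\cL(\theta)-\cP_m^*$. Let $\cP^*=\inf_m\cP_m^*$, and let $m^*$ be the least number of non-zero neurons in a network of loss $\cP^*$.

Cover $\R^d$ by finitely many polyhedral cones on each of which $u\mapsto\sigma(Xu)$ is linear, and list every cone twice, once with each sign. This gives \emph{cells} $(Q_i,s_i)$, $i\in J$, with $s_i=\pm1$, and matrices $A_i$ such that $s_i\sigma(Xu)=A_iu$ on $Q_i$. The convex program of Pilanci and Ergen \cite{PE} is
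\begin{equation}\label{eq:cvx}
\min_{W=(w_i),\ w_i\in Q_i}\ \ell\Big(\sum_{i\in J}A_iw_i\Big)+\beta\sum_{i\in J}\|w_i\| .
\end{equation}
A non-zero block $w_i$ defines the neuron $(w_i/\sqrt{\|w_i\|},\,s_i\sqrt{\|w_i\|})$. To \emph{split} a neuron $\xi$ is to replace it by neurons $\sqrt{\gamma_k}\,\xi$ with $\gamma_k\ge0$ and $\sum_k\gamma_k=1$. Take the minimizers of the objective in \eqref{eq:cvx} among feasible points with at most $m$ non-zero blocks. Let $\cvx_m$ be the set of width-$m$ networks obtained from them by forming these neurons, splitting, appending zero neurons and permuting. For $m\ge m^*$ the points used are solutions of \eqref{eq:cvx} itself, and the main theorem of Wang, Lacotte and Pilanci \cite[Theorem 1]{WLP} states that
\begin{equation}\label{eq:wlp}
\Theta_m^*=\cvx_m\qquad\text{for } m\ge m^*.
\end{equation}

Identity \eqref{eq:wlp} applies only when $\eps(\theta)=0$, whereas training returns networks with $\eps(\theta)>0$. At a fixed width, compactness shows that $\dist(\theta,\cvx_m)\to0$ as $\eps(\theta)\to0$. It gives no rate, and it allows the convergence to deteriorate as the width grows. In this paper we find the rate and prove that it is uniform in the width.

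\subsection{Prior and related work}

The description \eqref{eq:wlp} has been refined several times. Mishkin and Pilanci \cite{MP} showed that the solutions of \eqref{eq:cvx} form a polytope, with one direction per cell. They also described the stationary points, and studied the sensitivity of minimal solutions under constraint qualifications. Kim, Mishkin and Pilanci \cite{KMP} obtained the directions from the dual optimum, found widths at which the connectivity of $\Theta_m^*$ changes, and treated vector outputs. Closed forms for univariate inputs appear in \cite{EY,Drabik}. Del Grande, Brune and Carioni \cite{DBC} used dual certificates to study the sparsity of infinite-width minimizers and its persistence under small noise. These results concern exact minimizers or exact stationary points, whereas we control arbitrary networks with small excess loss or small gradient.

Two quantitative results are closest to ours. Chizat \cite{Chizat} proved {\L}ojasiewicz inequalities of order two for sparse optimization over measures, independently of the number of particles. He assumes twice differentiable features and a unique, non-degenerate minimizer. ReLU features on a finite sample are not differentiable, and the minimizer need not be unique \cite{KMP}. Ouyang, Liu, Pong and Wang \cite{OLPW} studied the Hadamard parametrization of $\ell_1$ problems, that is, diagonal linear networks. For the squared and logistic losses, they obtained the Kurdyka--{\L}ojasiewicz exponent $1/2$ at second-order stationary points under strict complementarity, and $3/4$ without it. Josz and Ouyang \cite{JO} found the same two exponents in matrix factorization and sensing. Our scalar dichotomy is the counterpart of theirs for ReLU networks, where the features move, the loss is non-smooth, and the constants must hold on whole sublevel sets of arbitrarily wide networks. Error bounds in the convex variables of group-sparse problems are given by Zhou and So \cite{ZS}. Such a bound does not transfer directly to \eqref{eq:train}, because the nearby convex solution may use cells in which the network has no neuron.

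We borrow several tools: Hoffman's bound \cite{Hoffman}, the zero-neuron optimality test of Haeffele and Vidal \cite{HV}, the error bound of Luo and Sturm \cite{LS} for a quadratic function on a polytope, and the projection of subgradients onto strata \cite{BDLS}. Our genericity argument is in the spirit of Bolte, Daniilidis and Lewis \cite{BDL}. Our two-output example realizes, inside a ReLU training problem, the chain of squarings that Sturm \cite{Sturm} used for linear matrix inequalities.

\subsection{Summary of contributions}

In Section~\ref{sec:tools}, we give two lemmas. The first controls the directions of the neurons of a nearly optimal network. The second corrects their norms without creating new neurons.

In Section~\ref{sec:main}, we prove the stable form of \eqref{eq:wlp} at every width, including $m<m^*$. For smooth losses, we then show that one rank condition decides whether the exponent is $1/2$ or $1/4$.

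In Section~\ref{sec:grad}, we show that a network with a small subgradient has nearly the loss of a subsampled convex program. This gives width-independent length bounds and local convergence rates for subgradient flow.

In Section~\ref{sec:vector}, we turn to vector outputs. The exponent $1/2$ holds for almost all labels, but already with two outputs no exponent is valid for all datasets.

Our constants depend on $(X,\ell,\beta)$, and we do not estimate this dependence.

\subsection{Notations}

Norms are Euclidean or Frobenius unless marked otherwise. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. In upper bounds they never depend on $m$ or $\theta$.

A neuron $(u,\alpha)$ can be \emph{assigned} to the cell $i$ if $u\in Q_i$ and $s_i\alpha\ge0$. Every neuron can be assigned to some cell. For $I\subseteq J$, the \emph{subsampled program} is \eqref{eq:cvx} with $w_i=0$ for $i\notin I$, and $\cP_I$ is its value. We write $\cS=\{\cP_I:I\subseteq J\}$, which is a finite set.

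\begin{definition}
The loss is \emph{smooth} if it is $C^2$ with everywhere positive definite Hessian. It is \emph{admissible} if, whenever $\ell+\ip{\lambda}{\cdot}$ attains its minimum, the set $Z$ of minimizers is a polyhedron and on each bounded set
\[
\ell(z)+\ip\lambda z-\min\big(\ell+\ip\lambda\cdot\big)\ge\kappa\dist(z,Z)^2\quad\text{for some }\kappa>0 .
\]
\end{definition}

Smooth losses, such as the squared, logistic and exponential losses, are admissible, and $Z$ is then a point. A loss $\sum_k\ell_k(z_k)$ is also admissible if each $\ell_k$ is convex with finitely many linear or quadratic pieces, and $Z$ is then a product of intervals. This covers the hinge, squared hinge, absolute and Huber losses.

\section{Certificates and mass corrections}\label{sec:tools}

A dual solution selects one direction in each cell \cite{MP,KMP}. The first lemma records the cost of deviating from these directions.

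\begin{lemma}\label{lem:cert}
Let $I\subseteq J$. There are $\lambda\in\R^n$ and vectors $v_i\in Q_i$ with $\|v_i\|\le1$, $i\in I$, for which the following holds. Put $T=\{i\in I:\|v_i\|=1\}$, $b_i=A_iv_i$, $B=(b_i)_{i\in T}$ and $Z=\argmin(\ell+\ip\lambda\cdot)$.
\begin{enumerate}
\item[(a)] We have $\min(\ell+\ip\lambda\cdot)=\cP_I$, and $\ip\lambda{b_i}=\beta$ for $i\in T$. If $c\in\R_+^T$ and $Bc\in Z$, then the blocks $w_i=c_iv_i$, $i\in T$, solve the subsampled program.
\item[(b)] If each neuron $j$ of $\theta$ is assigned to a cell $i(j)\in I$, and $z=F(\theta)$, then
\begin{equation}\label{eq:gap}
\cL(\theta)-\cP_I\ge\big[\ell(z)+\ip\lambda z-\cP_I\big]+\frac\beta2\sum_j\Big(\big\|u_j-|\alpha_j|v_{i(j)}\big\|^2+\big(1-\|v_{i(j)}\|^2\big)\alpha_j^2\Big).
\end{equation}
\end{enumerate}
\end{lemma}

Every term on the right of \eqref{eq:gap} is non-negative, and a network of width $m$ occupies at most $m$ cells. Conversely, forming neurons from blocks and splitting them preserves the objective. Therefore
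\begin{equation}\label{eq:value}
\cP_m^*=\min_{|I|\le m}\cP_I\qquad\text{and}\qquad\varnothing\ne\cvx_m\subseteq\Theta_m^* .
\end{equation}

Once the neurons are aligned with the $v_i$, the fit depends only on the \emph{masses} $c_i=\sum_{i(j)=i}\alpha_j^2$. Rescaling neurons can change a positive mass but cannot create one, and changing a small mass is expensive in parameter space. For $c,c^*\ge0$ with $\supp c^*\subseteq\supp c$, we measure the change by
\[
\chi^2(c^*,c)=\sum_{i:\,c_i>0}\frac{(c_i^*-c_i)^2}{c_i}\ \ge\ \sum_i\big(\sqrt{c_i^*}-\sqrt{c_i}\big)^2 .
\]

\begin{lemma}\label{lem:mass}
Let $B$ be a matrix and $Z$ a non-empty polyhedron. There are $r_0,C>0$ such that the following holds for each $c\ge0$ with $r:=\dist(Bc,Z)\le r_0$.
\begin{enumerate}
\item[(a)] There is $c^*\ge0$ with $Bc^*\in Z$, $\supp c^*\subseteq\supp c$, $\|c^*-c\|_1\le Cr$ and $\chi^2(c^*,c)\le Cr$.
\item[(b)] Suppose that $Z=\{z\}$ and that, for every $c'\ge0$ with $Bc'=z$, the columns indexed by $\supp c'$ span the range of $B$. Then $c^*$ can be chosen with $\chi^2(c^*,c)\le Cr^2$.
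\end{enumerate}
\end{lemma}

\section{Mapping nearly optimal networks to the convex optimal set}\label{sec:main}

Aligning the neurons and then correcting the masses gives our main result.

\begin{theorem}\label{thm:main}
Let $\ell$ be admissible. There is a constant $C=C(X,\ell,\beta)$ such that, for every $m\ge1$ and every $\theta\in\Theta_m$ with $\eps(\theta)\le1$, some $\theta^*\in\cvx_m$ satisfies
\[
\|\theta-\theta^*\|\le C\,\eps(\theta)^{1/4}\qquad\text{and}\qquad\sup_{\|x\|\le1}|f_\theta(x)-f_{\theta^*}(x)|\le C\,\eps(\theta)^{1/2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. Together with \eqref{eq:value}, the case $\eps(\theta)=0$ gives $\Theta_m^*=\cvx_m$ for all $m$. That case uses only Lemma~\ref{lem:cert}, so it does not need admissibility. For $m<m^*$, the set $\cvx_m$ comes from finitely many subsampled convex programs instead of a single one. The norm in Theorem~\ref{thm:main} is summed over all $m$ neurons, with no normalization by the width.

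\subsection{The exact exponent at each width}

Let $\ell$ be smooth. By Lemma~\ref{lem:cert} with $I=J$, all networks of loss $\cP^*$ have the same fit $\hat y$. Define
\[
\lambda^*=-\nabla\ell(\hat y),\qquad V=\spn\big\{\sigma(Xu):\|u\|=1,\ |\ip{\lambda^*}{\sigma(Xu)}|=\beta\big\},\qquad\rho=\dim V .
\]
The fit $\hat y$ is a non-negative combination of the vectors $b_i\in V$. Carath\'eodory's theorem for cones and Lemma~\ref{lem:cert}(a) therefore give $m^*\le\rho$.

\begin{definition}
A width $m$ is \emph{regular} if $m\le m^*$ or $m^*=\rho$.
\end{definition}

Regularity supplies the spanning condition of Lemma~\ref{lem:mass}(b).

\begin{lemma}\label{lem:regular}
Let $\ell$ be smooth and $m$ regular. Let $z\in\R^n$ and $\lambda=-\nabla\ell(z)$ satisfy $\ell(z)+\ip\lambda z=\cP_m^*$. Let $B$ have at most $m$ columns, each of the form $b_i=s_i\sigma(Xv_i)$ with $\|v_i\|=1$ and $\ip\lambda{b_i}=\beta$. Then $B$ and $z$ satisfy the hypothesis of Lemma~\ref{lem:mass}(b).
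\end{lemma}

\begin{theorem}\label{thm:dichotomy}
Let $\ell$ be smooth.
\begin{enumerate}
\item[(i)] There is $C=C(X,\ell,\beta)$ such that $\dist(\theta,\Theta_m^*)\le C\eps(\theta)^{1/2}$ for every regular $m$ and every $\theta\in\Theta_m$ with $\eps(\theta)\le1$.
\item[(ii)] If $m$ is not regular, there are $\kappa>0$ and networks $\theta_t\in\Theta_m$ such that $\eps(\theta_t)=O(t^4)$ and $\dist(\theta_t,\Theta_m^*)\ge\kappa t$ as $t\downarrow0$.
\end{enumerate}
\end{theorem}

No exponent above $1/2$ is possible for a smooth loss. Indeed, increasing $|\alpha_1|$ by $t$ in an optimal network costs $O(t^2)$. The new network is at distance at least $t/\sqrt2$ from the set $\{\|u_1\|=|\alpha_1|\}$, which contains $\Theta_m^*$. Hence the best exponent is exactly $1/2$ at regular widths and exactly $1/4$ at all others. In particular, one additional neuron can halve it.

\begin{example}\label{ex}
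Let $X=I_2$ and $\ell(z)=\frac12\|z-y\|^2$ with $y=(2\beta,-\beta)$. Then $\hat y=(\beta,0)$, $\lambda^*=(\beta,-\beta)$, $m^*=1$ and $\rho=2$. The exponent is $1/2$ for $m=1$ and $1/4$ for every $m\ge2$. The network with neurons $\sqrt\beta\,(e_1,1)$ and $a(e_2,-1)$, $a>0$, has excess loss $a^4/2$.
\end{example}

\section{Characterization of nearly stationary points}\label{sec:grad}

In this section $\ell$ is smooth. The cones $Q_i$ are the closures of the non-empty sets $\{u:\sign(Xu)=\tau\}$ with $\tau\in\{-1,0,1\}^n$, which are the trichotomies of \cite{WLP}. We call $g$ a \emph{gradient selection} at $\theta$ if, with $\lambda=-\nabla\ell(F(\theta))$,
\begin{equation}\label{eq:sel}
g_{u_j}=\beta u_j-\alpha_jX^\top D_j\lambda,\qquad g_{\alpha_j}=\beta\alpha_j-\ip\lambda{\sigma(Xu_j)},
\end{equation}
where $D_j$ is diagonal and $(D_j)_{kk}\in\partial\sigma((Xu_j)_k)$. By the chain rule \cite{Clarke}, every Clarke subgradient has this form. So does the output of backpropagation.

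By \cite[Theorem 3]{WLP}, stationary points correspond to solutions of subsampled programs. The next theorem is a quantitative version at the level of loss values. It applies near saddle points as well as near minima.

\begin{theorem}\label{thm:grad}
Let $\ell$ be smooth. The following hold for every gradient selection $g$ at $\theta\in\Theta_m$, with constants independent of $m$.
\begin{enumerate}
\item[(i)] For each $R$ there is $C$ such that $\dist(\cL(\theta),\cS)\le C\|g\|^{4/3}$ whenever $\cL(\theta)\le R$.
\item[(ii)] There are $\delta,C>0$ such that $\eps(\theta)\le C\|g\|^2$ whenever $m$ is regular and $\eps(\theta)\le\delta$.
\end{enumerate}
\end{theorem}

A \emph{trajectory} is a locally absolutely continuous curve $\theta(t)$, $t\ge0$, such that $-\dot\theta(t)$ is a gradient selection for almost every $t$. The classical argument of {\L}ojasiewicz now gives the following.

\begin{corollary}\label{cor:flow}
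Let $\ell$ be smooth.
\begin{enumerate}
\item[(i)] Every trajectory with $\cL(\theta(0))\le R$ has length at most $C(X,\ell,\beta,R)$, whatever its width. It converges to a point $\theta_\infty$. As $t\to\infty$, we have $\cL(\theta(t))-\cL(\theta_\infty)=O(t^{-2})$ and $\|\theta(t)-\theta_\infty\|=O(t^{-1/2})$.
\item[(ii)] There are $\delta,C,\kappa>0$, independent of $m$, such that $\eps(\theta(0))\le\delta$ implies $\eps(\theta(t))\le Ct^{-2}$ for all $t>0$. At regular widths it implies $\eps(\theta(t))\le\eps(\theta(0))e^{-\kappa t}$.
\end{enumerate}
\end{corollary}

The network in Example~\ref{ex} has a Clarke subgradient of norm $\sqrt2\,a^3$, and $\dot a=-a^3$ defines a trajectory. The exponent $4/3$ and both polynomial rates are therefore attained.

\section{Stability for vector outputs}\label{sec:vector}

Now let $\alpha_j\in\R^K$ and $Y\in\R^{n\times K}$. For a neuron $\xi=(u,\alpha)$ put $\phi(\xi)=\sigma(Xu)\alpha^\top$, and let
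\[
F(\theta)=\sum_j\phi(\xi_j),\qquad\cL(\theta)=\tfrac12\|F(\theta)-Y\|^2+\tfrac\beta2\|\theta\|^2 .
\]
We define $\cP^*$, $m^*$, $\Theta_m^*$ and $\eps$ as before. For $\Lambda\in\R^{n\times K}$ set
\[
h_\Lambda(\xi)=\tfrac\beta2\|\xi\|^2-\ip\Lambda{\phi(\xi)},\qquad\cD=\{\Lambda:h_\Lambda\ge0\},\qquad\cT_\Lambda=\{\xi:h_\Lambda(\xi)=0\}.
\]
The neurons in $\cT_\Lambda$ are called \emph{tight}. The standard optimality condition \cite{HV,Chizat} takes the following form.

\begin{lemma}\label{lem:vec}
Every $Y$ can be written as $Y=\Lambda+\hat Y$, where $\Lambda\in\cD$ and $\hat Y$ is the fit of a network of tight neurons. For any such decomposition and any $\theta$,
\begin{equation}\label{eq:vecgap}
\cL(\theta)-\cP^*=\tfrac12\|F(\theta)-\hat Y\|^2+\sum_jh_\Lambda(\xi_j).
\end{equation}
\end{lemma}

For $K=1$, the tight neurons lie on finitely many rays. For $K\ge2$ they can fill cones of higher dimension, so a correction may have to rotate neurons as well as rescale them. For almost all labels this can still be done at a linear cost.

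\begin{theorem}\label{thm:generic}
Fix any $X$, $\beta>0$ and $K\ge1$. There is a semialgebraic set $\mathcal E\subset\R^{n\times K}$ of dimension less than $nK$ with the following property. For each $Y\notin\mathcal E$ there is $C$ such that
\[
\dist(\theta,\Theta_m^*)\le C\,\eps(\theta)^{1/2}\qquad\text{for all }m\ge m^*\text{ and all }\theta\in\Theta_m\text{ with }\eps(\theta)\le1 .
\]
\end{theorem}

For $K=1$, a comparison with Theorem~\ref{thm:dichotomy}(ii) shows that $m^*=\rho$ for almost all labels. Thus, for the squared loss and any inputs, the exponential rate in Corollary~\ref{cor:flow}(ii) holds at all widths for almost all labels.

On exceptional labels, Theorem~\ref{thm:main} guarantees the exponent $1/4$ when $K=1$. With two outputs, the exponent can be exponentially small in the sample size.

\begin{theorem}\label{thm:chain}
Let $k\ge2$, $d=4$, $K=2$, $\beta=1$ and $n=3k+8$. There is a dataset $(X,Y)$ with $m^*\le5k+16$ such that, for every $m\ge5k+16$, some networks $\theta_t\in\Theta_m$ satisfy
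\[
\dist(\theta_t,\Theta_m^*)\ge t\qquad\text{and}\qquad\eps(\theta_t)=\big(\tfrac12+o(1)\big)\,t^{2^k}\qquad\text{as }t\downarrow0 .
\]
\end{theorem}

\appendix

\section{Proofs of main results}

Two estimates are used repeatedly, and neither involves the width. First, $\frac\beta2\|\theta\|^2\le\cL(\theta)-\inf\ell$ and $\cP_m^*\le\ell(0)$. Hence all networks with $\eps(\theta)\le1$, or with $\cL(\theta)\le R$, have uniformly bounded norm and fit. Second, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:lip}
\|f_\theta(x)-f_{\theta'}(x)\|\le\|x\|\,(\|\theta\|+\|\theta'\|)\,\|\theta-\theta'\| .
\end{equation}
Both estimates also hold for vector outputs.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $\eps=\eps(\theta)$. It suffices to treat $\eps\le\eps_0$ for some $\eps_0>0$ independent of $m$, because for $\eps_0\le\eps\le1$ any $\theta^*\in\cvx_m$ works. Fix the objects of Lemma~\ref{lem:cert} once for each $I\subseteq J$. There are finitely many sets $I$, so constants depending on these objects are uniform.

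Assign the neurons to cells, and let $I$ be the set of occupied cells. Then $|I|\le m$ and $\cP_m^*\le\cP_I\le\cL(\theta)$. Take $\eps_0$ smaller than every gap between distinct elements of $\cS$. Since $\cP_m^*\in\cS$, this forces $\cP_I=\cP_m^*$.

\paragraph{Aligning.} Define $\theta^\circ$ by replacing neuron $j$ with $|\alpha_j|(v_{i(j)},s_{i(j)})$ if $i(j)\in T$, and with zero otherwise. In the second case $1-\|v_{i(j)}\|^2\ge\kappa$, and
\[
\|u_j\|^2+\alpha_j^2\le2\big\|u_j-|\alpha_j|v_{i(j)}\big\|^2+3\alpha_j^2 .
\]
So \eqref{eq:gap} gives $\|\theta-\theta^\circ\|\le C\sqrt\eps$. With admissibility, \eqref{eq:gap} also gives $\dist(F(\theta),Z)\le C\sqrt\eps$. Let $c_i=\sum_{i(j)=i}\alpha_j^2$ for $i\in T$. Then $F(\theta^\circ)=Bc$, and \eqref{eq:lip} yields $r:=\dist(Bc,Z)\le C\sqrt\eps$.

\paragraph{Rescaling.} For small $\eps_0$, Lemma~\ref{lem:mass}(a) provides $c^*$. For each $i$ with $c_i>0$, multiply the neurons of $\theta^\circ$ assigned to $i$ by $\sqrt{c_i^*/c_i}$, and call the result $\theta^*$. Since $\supp c^*\subseteq\supp c$, this network is a splitting of the one defined by the blocks $c_i^*v_i$. There are at most $m$ such blocks, and their objective value is $\cP_I=\cP_m^*$ by Lemma~\ref{lem:cert}(a). Hence $\theta^*\in\cvx_m$. Moreover,
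\begin{equation}\label{eq:rescale}
\|\theta^*-\theta^\circ\|^2=2\sum_i\big(\sqrt{c_i^*}-\sqrt{c_i}\big)^2\le2\chi^2(c^*,c),\qquad\sup_{\|x\|\le1}|f_{\theta^*}(x)-f_{\theta^\circ}(x)|\le\|c^*-c\|_1 .
\end{equation}
Both right-hand sides are at most $Cr\le C\sqrt\eps$. The two claims follow from \eqref{eq:lip} and the triangle inequality. \qed

\subsection{Proof of Theorem~\ref{thm:dichotomy}}

\paragraph{Part (i).} In the preceding proof we now have $Z=\{z\}$ and $\lambda=-\nabla\ell(z)$. Also $\ell(z)+\ip\lambda z=\cP_m^*$ and $|T|\le m$. By Lemmas~\ref{lem:regular} and~\ref{lem:mass}(b), we may take $\chi^2(c^*,c)\le Cr^2\le C\eps$ in \eqref{eq:rescale}.

\paragraph{Part (ii).} Here $m>m^*$ and $\rho>m^*$. Take an optimal network whose non-zero neurons are the first $m^*$. Their features $\sigma(Xu_j)$ span a space $U$ that contains $\hat y$ and has dimension less than $\rho$. Hence there are a unit vector $v$ and a sign $s$ such that $b=s\sigma(Xv)\notin U$ and $\ip{\lambda^*}b=\beta$. Obtain $\theta_t$ by placing $t(v,s)$ in position $m^*+1$. Then
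\[
\eps(\theta_t)=\ell(\hat y+t^2b)-\ell(\hat y)+\beta t^2=O(t^4).
\]

By Lemma~\ref{lem:cert} with $I=J$, the neurons of all optimal networks lie on finitely many rays. Suppose that $\theta'\in\Theta_m^*$ and $\|\theta'-\theta_t\|\le\kappa t$, with $t\le1$. If $\kappa$ is a small enough constant, each of the first $m^*+1$ neurons of $\theta'$ lies on the same ray as in $\theta_t$, and the last of them is $t'(v,s)$ with $t'\ge t/2$. The remaining neurons have total squared norm at most $\kappa^2t^2$. Their contribution to the fit therefore has norm at most $\|X\|\kappa^2t^2/2$. Projecting the equation $F(\theta')=\hat y$ onto $U^\perp$ gives
\[
\tfrac14t^2\dist(b,U)\le\tfrac12\|X\|\kappa^2t^2,
\]
which is false for small $\kappa$. \qed

\subsection{Proof of Theorem~\ref{thm:grad}}

\paragraph{Step 1: consequences of a small gradient.} Let $\cL(\theta)\le R$, and put $\gamma=\|g\|$, $z=F(\theta)$ and $\lambda=-\nabla\ell(z)$. Assign neuron $j$ to a cell $i(j)$ whose sign vector is exactly $\sign(Xu_j)$. If the cell $i$ has sign vector $\tau$, the span of $Q_i$ is
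\[
E_i=\{u:(Xu)_k=0\text{ whenever }\tau_k=0\}.
\]
In this proof, $\beta v_i$ denotes the orthogonal projection of $A_i^\top\lambda$ onto $E_i$. Thus $\ip\lambda{A_iw}=\beta\ip{v_i}w$ for $w\in E_i$. Put
\[
a_j=|\alpha_j|,\qquad e_j=u_j-a_jv_{i(j)},\qquad c_i=\sum_{i(j)=i}a_j^2 .
\]

Let $i=i(j)$. The rows of $X$ with $\tau_k=0$ are orthogonal to $E_i$. Hence, by \eqref{eq:sel}, the projection of $g_{u_j}$ onto $E_i$ is $\beta e_j$, whatever the choice of $D_j$. We also have
\[
s_ig_{\alpha_j}/\beta=a_j(1-\|v_i\|^2)-\ip{v_i}{e_j},\qquad a_j\dist(v_i,Q_i)\le\|e_j\|,
\]
where the inequality holds because $u_j\in Q_i$. The $v_i$ are bounded, so
\begin{equation}\label{eq:small}
\sum_j\|e_j\|^2+\sum_ic_i\Big[(1-\|v_i\|^2)^2+\dist(v_i,Q_i)^2\Big]\le C\gamma^2 .
\end{equation}

\paragraph{Step 2: a limit of counterexamples.} Suppose that (i) fails. Then there are networks $\theta^\nu$ of arbitrary widths with $\cL(\theta^\nu)\le R$ and $\dist(\cL(\theta^\nu),\cS)>\nu\gamma_\nu^{4/3}$. In particular $\gamma_\nu\to0$. We drop the index $\nu$, and $O(\cdot)$ refers to $\nu\to\infty$.

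The vectors $z$ and $c$ are bounded and lie in spaces of fixed dimension. Passing to a subsequence, we may assume that the set $I$ of occupied cells is constant, that $z\to\bar z$, and that $c\to\bar c$. Let $\bar\lambda$ and $\bar v_i$ be the limits of $\lambda$ and $v_i$. With $\Delta=\|z-\bar z\|$, we have $\|\lambda-\bar\lambda\|=O(\Delta)$ and $\|v_i-\bar v_i\|=O(\Delta)$. Let
\[
T=\{i\in I:\|\bar v_i\|=1,\ \bar v_i\in Q_i\},\qquad b_i=A_i\bar v_i,\qquad B=(b_i)_{i\in T}.
\]
By \eqref{eq:small}, $c_i=O(\gamma^2)$ for $i\in I\setminus T$. Using Cauchy--Schwarz to bound $\sum_ja_j\|e_j\|$, we get
\begin{equation}\label{eq:z}
z=\sum_ja_jA_{i(j)}u_j=\sum_{i\in T}c_iA_iv_i+O(\gamma).
\end{equation}
It follows that $\bar z=B\bar c_T$ and that $r:=\|Bc_T-\bar z\|=O(\Delta+\gamma)$.

Let $\bar\cP=\ell(\bar z)+\ip{\bar\lambda}{\bar z}$, which is the minimum of $\ell+\ip{\bar\lambda}\cdot$. For $i\in T$ and $w\in Q_i$, we have $\ip{\bar\lambda}{A_iw}=\beta\ip{\bar v_i}w\le\beta\|w\|$. So $\bar\cP$ is a lower bound for the program subsampled on $T$. The blocks $\bar c_i\bar v_i$ attain it, so $\bar\cP\in\cS$. Completing squares gives
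\[
\cL(\theta)-\bar\cP=\big[\ell(z)-\ell(\bar z)+\ip{\bar\lambda}{z-\bar z}\big]+\frac\beta2\sum_j\Big(\|u_j-a_j\bar v_{i(j)}\|^2+(1-\|\bar v_{i(j)}\|^2)a_j^2\Big).
\]
Together with \eqref{eq:small} and the bound on $c_i$ for $i\notin T$, this yields
\begin{equation}\label{eq:valgap}
|\cL(\theta)-\bar\cP|=O(\Delta^2+\gamma^2).
\end{equation}

\paragraph{Step 3: bounding $\Delta$.} Apply Lemma~\ref{lem:mass} to $c_T$ with $Z=\{\bar z\}$, and let $\chi^2=\chi^2(c^*,c_T)$. Strong convexity of $\ell$ near $\bar z$, equation \eqref{eq:z} and $\bar z=Bc^*$ give
\begin{align*}
\kappa\Delta^2\le\ip{\bar\lambda-\lambda}{z-\bar z}
&=\beta\sum_{i\in T}\ip{\bar v_i-v_i}{c_iv_i-c_i^*\bar v_i}+O(\gamma\Delta)\\
&=\frac\beta2\sum_{i\in T}\Big[(c_i-c_i^*)(1-\|v_i\|^2)-(c_i+c_i^*)\|v_i-\bar v_i\|^2\Big]+O(\gamma\Delta).
\end{align*}
The last equality uses $\|\bar v_i\|=1$. Discard the second term in the bracket, which is non-positive. Since $c_i^*=0$ whenever $c_i=0$, Cauchy--Schwarz and \eqref{eq:small} bound the sum of the first terms by $C\gamma\chi$. Therefore
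\begin{equation}\label{eq:Delta}
\Delta^2\le C\gamma(\chi+\Delta).
\end{equation}
Lemma~\ref{lem:mass}(a) gives $\chi\le C\sqrt{\Delta+\gamma}$. So either $\Delta\le\gamma$ or $\Delta^2\le C\gamma\sqrt\Delta$, and in both cases $\Delta=O(\gamma^{2/3})$. By \eqref{eq:valgap}, $\dist(\cL(\theta),\cS)=O(\gamma^{4/3})$. This contradiction proves (i).

\paragraph{Step 4: regular widths.} If (ii) fails, there are networks $\theta^\nu$ of regular widths $m_\nu$ with $\nu\gamma_\nu^2<\eps(\theta^\nu)\le1/\nu$. Since $\cS$ is finite, we may assume that $\cP^*_{m_\nu}$ is constant. Steps 2 and 3 apply to this sequence, and \eqref{eq:valgap} shows that $\bar\cP=\cP^*_{m_\nu}$. We also have $|T|\le m_\nu$, and for $i\in T$ we have $b_i=s_i\sigma(X\bar v_i)$ and $\ip{\bar\lambda}{b_i}=\beta$. By Lemmas~\ref{lem:regular} and~\ref{lem:mass}(b), we can take $\chi\le C(\Delta+\gamma)$. Then \eqref{eq:Delta} gives $\Delta=O(\gamma)$, and \eqref{eq:valgap} gives $\eps(\theta)=O(\gamma^2)$, a contradiction. \qed

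\subsection{Proof of Corollary~\ref{cor:flow}}

An absolutely continuous function has zero derivative almost everywhere on each of its level sets. Applied to $(Xu_j(t))_k$, this shows that at almost every time $\frac{d}{dt}\sigma(Xu_j)=D_jX\dot u_j$ for every $D_j$ allowed in \eqref{eq:sel}. Hence $L(t)=\cL(\theta(t))$ satisfies $\dot L=-\|\dot\theta\|^2$ almost everywhere. Applied to $L$, it shows that $\dot\theta=0$ at almost every time with $L\in\cS$. At almost all other times, Theorem~\ref{thm:grad}(i) gives $\|\dot\theta\|\le-C\dot L\,\dist(L,\cS)^{-3/4}$. Thus, with $L_\infty=\lim_{t\to\infty}L(t)$,
\begin{equation}\label{eq:length}
\int_t^\infty\|\dot\theta\|\le C\int_{L_\infty}^{L(t)}\dist(s,\cS)^{-3/4}\,ds\le C\int_{\cP^*}^R\dist(s,\cS)^{-3/4}\,ds<\infty .
\end{equation}

We have $L_\infty\in\cS$, since otherwise $\dot L$ would eventually stay below a negative constant. For large $t$, the gap $G=L-L_\infty$ equals $\dist(L,\cS)$, so $\dot G\le-\kappa G^{3/2}$ and $G=O(t^{-2})$. Then \eqref{eq:length} gives $\|\theta(t)-\theta_\infty\|=O(G^{1/4})=O(t^{-1/2})$. This proves (i).

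For (ii), take $\delta$ smaller than half of every gap in $\cS$, and smaller than the $\delta$ of Theorem~\ref{thm:grad}(ii). Then $\dot\eps\le-\kappa\eps^{3/2}$ from time zero onwards. At regular widths, $\dot\eps\le-\kappa\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:generic}}

Let $N=nK$. We use the following special case of the error bound of Luo and Sturm \cite{LS}. A direct proof is given in Appendix~\ref{app:copos}.

\begin{lemma}\label{lem:copos}
Let $H$ be a symmetric $p\times p$ matrix such that $q(w)=w^\top Hw\ge0$ on $\R_+^p$, and let $Z_H=\{w\ge0:q(w)=0\}$. Then there is $\kappa>0$ such that $q(w)\ge\kappa\dist(w,Z_H)^2$ on $\R_+^p$.
\end{lemma}

\paragraph{Step 1: the tight set.} Choose a finite family of matrices $G$, closed under deletion of columns, such that the cones $\{Gw:w\ge0\}$ cover $\R^{d+K}$ and $\sigma(Xu)$ is linear on each of them. On such a cone, $\phi$ agrees with a homogeneous quadratic map. So $h_\Lambda(Gw)=w^\top H_G(\Lambda)w$ for $w\ge0$, where $H_G(\Lambda)$ is symmetric and affine in $\Lambda$. For $\Lambda\in\cD$, define the polyhedral cones
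\[
\Gamma_G(\Lambda)=\{Gw:w\ge0,\ H_G(\Lambda)w=0\}\subseteq\cT_\Lambda .
\]
These cones cover $\cT_\Lambda$. Indeed, after deleting columns, a non-zero tight neuron is $Gw$ with $w>0$. This $w$ is an interior minimizer of the quadratic form, so $H_G(\Lambda)w=0$. Lemma~\ref{lem:copos}, applied to each $G$, gives
\begin{equation}\label{eq:hgrowth}
h_\Lambda(\xi)\ge\kappa_\Lambda\dist(\xi,\cT_\Lambda)^2\qquad\text{for all }\xi .
\end{equation}

\paragraph{Step 2: the exceptional labels.} Let $V_\Lambda=\spn\phi(\cT_\Lambda)$. Call $\eta$ a \emph{free direction} of a polyhedral cone $\Gamma$ at $\xi\in\Gamma$ if $\xi\pm t\eta\in\Gamma$ for some $t>0$. The free directions form the span of the face whose relative interior contains $\xi$. For $\Gamma=\Gamma_G(\Lambda)$, the derivative $\phi'(\xi;\eta)$ along a free direction lies in $V_\Lambda$.

Call a point $(\xi_j)$ of a product $\prod_{j=1}^{N+1}\Gamma_{G_j}(\Lambda)$ \emph{critical} if the vectors $\phi'(\xi_j;\eta)$, over all $j$ and all free directions $\eta$ of $\Gamma_{G_j}(\Lambda)$ at $\xi_j$, do not span $V_\Lambda$. Let $\mathcal B_\Lambda\subseteq V_\Lambda$ be the set of fits of the critical points of all such products, and let
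\[
\mathcal E=\{\Lambda+\hat Y:\Lambda\in\cD,\ \hat Y\in\mathcal B_\Lambda\}.
\]
All these sets are defined by first-order formulas, so they are semialgebraic, jointly with $\Lambda$. Apply Sard's theorem to $F$, viewed as a polynomial map into $V_\Lambda$, on the relative interior of each face of each product. It shows that $\dim\mathcal B_\Lambda\le\dim V_\Lambda-1$. If $V_\Lambda=\{0\}$, there are no critical points.

We use the dimension formula \cite[Chapter 4]{vdD}: a semialgebraic family over a base of dimension $a$, all of whose fibers have dimension $b$, has dimension $a+b$. Let $\cD_\varrho=\{\Lambda\in\cD:\dim V_\Lambda=\varrho\}$. Consider the pairs $(\Lambda,\hat Y)$ with $\Lambda\in\cD_\varrho$ and $\hat Y$ in the convex cone generated by $\phi(\cT_\Lambda)$. They form a semialgebraic set of dimension $\dim\cD_\varrho+\varrho$. For $\Lambda'\in\cD$ and $\xi\in\cT_\Lambda$,
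\[
\ip{\Lambda'-\Lambda}{\phi(\xi)}=-h_{\Lambda'}(\xi)\le0 .
\]
So $\Lambda$ is the projection of $\Lambda+\hat Y$ onto the closed convex set $\cD$. The map $(\Lambda,\hat Y)\mapsto\Lambda+\hat Y$ is therefore injective on these pairs, and $\dim\cD_\varrho+\varrho\le N$. Hence
\[
\dim\mathcal E\le\max_\varrho\,(\dim\cD_\varrho+\varrho-1)\le N-1 .
\]

\paragraph{Step 3: correcting tight networks of arbitrary width.} Fix $Y\notin\mathcal E$, and write $Y=\Lambda+\hat Y$ as in Lemma~\ref{lem:vec}. Then $\hat Y\notin\mathcal B_\Lambda$. We claim that there are $r_0,C>0$ such that, for every $m\ge m^*$,
\begin{equation}\label{eq:claim}
\theta\in\cT_\Lambda^m\ \text{ and }\ r:=\|F(\theta)-\hat Y\|\le r_0\quad\Longrightarrow\quad\dist(\theta,\Theta_m^*)\le Cr .
\end{equation}
Let $\varrho=\dim V_\Lambda$. If $\varrho=0$, then $r=0$ and $\theta$ is optimal by \eqref{eq:vecgap}. Let $\varrho\ge1$, and suppose that the claim fails. Then there are tight networks $\theta^\nu$, of widths $m_\nu$, with $r_\nu\to0$ and $\dist(\theta^\nu,\Theta^*_{m_\nu})>\nu r_\nu$.

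Let $\Sigma$ be the disjoint union over $G$ of the compact sets $\{\omega\in\Gamma_G(\Lambda):\|\omega\|=1\}$. Write each non-zero neuron of $\theta^\nu$ as $\xi_j=\|\xi_j\|\omega_j$ with $\omega_j\in\Sigma$, and put $\mu^\nu=\sum_j\|\xi_j\|^2\delta_{\omega_j}$. By tightness, the total mass is $\|\theta^\nu\|^2=2\ip\Lambda{F(\theta^\nu)}/\beta$, which is bounded. Along a subsequence, $\mu^\nu$ converges weakly to a measure $\mu$ with $\int\phi\,d\mu=\hat Y$.

By Carath\'eodory's theorem, $\hat Y$ is a non-negative combination of at most $N+1$ vectors $\phi(\omega)$ with $\omega\in\supp\mu$. The corresponding network, padded with zero neurons, is not critical. Since $\phi'(0;\eta)=0$, homogeneity gives points $\bar\omega_1,\dots,\bar\omega_\varrho\in\supp\mu$, not necessarily distinct, and free directions $\eta_l$ at $\bar\omega_l$, such that the vectors $\phi'(\bar\omega_l;\eta_l)$ form a basis of $V_\Lambda$.

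Choose continuous functions $\zeta_l:\Sigma\to[0,1]$ with $\zeta_l(\bar\omega_l)=1$, each supported in a small neighborhood of $\bar\omega_l$ within its own member of the disjoint union. For $t\in\R^\varrho$ define
\[
R_t(\omega)=\omega+\sum_lt_l\zeta_l(\omega)\eta_l .
\]
Each linear form in the inequalities defining the cone of $\bar\omega_l$ is either positive at $\bar\omega_l$ or zero at $\eta_l$. If the neighborhoods are small, there is thus $t_0>0$ such that $R_t(\omega)$ stays in the cone of $\omega$ for all $\omega\in\Sigma$ and all $\|t\|\le t_0$. For such $t$, the network with neurons $\|\xi_j\|R_t(\omega_j)$, and with the zero neurons unchanged, is tight and has width $m_\nu$. It lies within $C\|t\|$ of $\theta^\nu$, and its fit is
\[
\Psi^\nu(t)=\int\phi(R_t(\omega))\,d\mu^\nu(\omega)\in V_\Lambda .
\]

The map $\Psi^\nu$ is a polynomial of degree at most two. Its coefficients converge to those of the map $\Psi$ defined in the same way from $\mu$. We have $\partial_l\Psi(0)=\int\zeta_l(\omega)\phi'(\omega;\eta_l)\,d\mu$ and $\int\zeta_l\,d\mu>0$. For small neighborhoods, $\partial_l\Psi(0)$ is therefore a positive multiple of a vector close to $\phi'(\bar\omega_l;\eta_l)$. Hence $M=D\Psi(0):\R^\varrho\to V_\Lambda$ is invertible.

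On a fixed small ball around zero and for all large $\nu$, we have $\|\mathrm{Id}-M^{-1}D\Psi^\nu(t)\|_{\mathrm{op}}\le\frac12$. Since $\|\Psi^\nu(0)-\hat Y\|=r_\nu\to0$, the map $t\mapsto t-M^{-1}(\Psi^\nu(t)-\hat Y)$ is a contraction of the ball of radius $2\|M^{-1}\|_{\mathrm{op}}r_\nu$ into itself. Its fixed point gives a tight network with fit $\hat Y$ within $Cr_\nu$ of $\theta^\nu$. This network is optimal by \eqref{eq:vecgap}, a contradiction. This proves \eqref{eq:claim}.

\paragraph{Step 4: conclusion.} Let $m\ge m^*$ and $\theta\in\Theta_m$. As before, we may assume that $\eps=\eps(\theta)$ is small. Move each neuron to a nearest point of $\cT_\Lambda$, obtaining $\theta^\circ$. By \eqref{eq:vecgap} and \eqref{eq:hgrowth}, $\|\theta-\theta^\circ\|\le C\sqrt\eps$. By \eqref{eq:vecgap} and \eqref{eq:lip}, $\|F(\theta^\circ)-\hat Y\|\le C\sqrt\eps$. Applying \eqref{eq:claim} to $\theta^\circ$ completes the proof. \qed

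\subsection{Proof of Theorem~\ref{thm:chain}}

We construct $X$, a matrix $\Lambda\in\cD$ and a tight network $\bar\theta$, and then set $Y=\Lambda+F(\bar\theta)$. There are two kinds of inputs. The \emph{base} inputs determine the tight set. The \emph{chain} inputs have zero rows in $\Lambda$, so they only constrain the fit.

\paragraph{Step 1: base inputs.} Let $q=k+2$. Let $p_1,\dots,p_{2q}$ be the consecutive vertices of a regular polygon on the unit circle, indexed modulo $2q$, so that $p_{l+q}=-p_l$. Around the polygon, the increases of a linear function add up to its maximum minus its minimum. Thus, for $w\in\R^2$,
\[
S(w):=\max_l\ip{p_l}w=\frac12\sum_{l=1}^{2q}\sigma(\ip{p_{l+1}-p_l}w).
\]
Write $u=(u_0,w,u_3)\in\R\times\R^2\times\R$. The $2q+4$ base inputs, with their rows of $\Lambda$, are
\[
(0,\,p_{l+1}-p_l,\,0):\ \big(\tfrac1{2\sqrt2},0\big),\qquad\pm(1,0,0):\ \pm\big(\tfrac1{\sqrt2},0\big),\qquad\pm(0,0,1):\ \pm(0,1).
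\]
Then $\pi(u):=\Lambda^\top\sigma(Xu)=\big((u_0+S(w))/\sqrt2,\ u_3\big)$. Since $0\le S(w)\le\|w\|$, we have $\|\pi(u)\|\le\|u\|$. Equality holds exactly when $(u_0,w)$ is a non-negative multiple of some $(1,p_l)$. The identity
\[
h_\Lambda(u,\alpha)=\tfrac12\|\alpha-\pi(u)\|^2+\tfrac12\big(\|u\|^2-\|\pi(u)\|^2\big)
\]
shows that $\Lambda\in\cD$, and that the tight neurons are
\[
\xi_l(a,b):\qquad u=\big(a/\sqrt2,\ ap_l/\sqrt2,\ b\big),\quad\alpha=(a,b),\qquad a\ge0,\ b\in\R,\ 1\le l\le2q .
\]
They form $2q$ half-planes, which meet only along $a=0$.

\paragraph{Step 2: chain inputs.} Let $L_0$ be an affine function on $\R^2$ that vanishes at $p_1$ and is negative at the other vertices. For $1\le i<k$, let $L_i$ be the affine function that equals $1$ at $p_i$ and vanishes at $p_{i+1}$ and at $(p_{i-1}+p_i)/2$. It is negative at all vertices other than $p_i$ and $p_{i+1}$. For $0\le i<k$, put $\varsigma_i=(-1)^i$, write $L_i(p)=L_i(0)+\ip{\nabla L_i}p$, and add the input
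\[
x^{(i)}=\big(\sqrt2\,L_i(0),\ \sqrt2\,\nabla L_i,\ \varsigma_i\big)
\]
with a zero row in $\Lambda$. In total, $n=2q+4+k=3k+8$.

The pre-activation of $\xi_l(a,b)$ at $x^{(i)}$ is $aL_i(p_l)+\varsigma_ib$. Fix $b_0>0$ smaller than all non-zero values $|L_i(p_l)|$, and call $\xi_l(a,b)$ \emph{central} if $|b|<b_0a$. The output of a central neuron at $x^{(i)}$ is
\begin{equation}\label{eq:out}
(a+\varsigma_ib)(a,b)\ \text{ if }l=i\ge1,\qquad\sigma(\varsigma_ib)(a,b)\ \text{ if }l=i+1,\qquad0\ \text{ otherwise}.
\end{equation}

\paragraph{Step 3: the reference network.} Let $\phi_0$ be the restriction of $\phi$ to the base rows, and let
\[
U=\spn\{\phi_0(\xi_l(1,b)):k<l\le2q,\ |b|<b_0\}.
\]
We check that $U$ also contains $\phi_0(\xi_i(a,b))$ for every central neuron with $i\le k$. By homogeneity we may take $a=1$. Since $\sigma(t)-\sigma(-t)=t$, for fixed $b$ the difference $\phi_0(\xi_l(1,b))-\phi_0(\xi_{l+q}(1,b))$ is a linear function of $p_l$. This difference lies in $U$ for $l=k+1$ and $l=k+2$, and the vertices $p_{k+1},p_{k+2}$ span $\R^2$. So it lies in $U$ for $l=i$. As $k<i+q\le2q$, the assertion follows.

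Choose central neurons $\xi_l(1,b)$ with $l>k$ whose images under $\phi_0$ form a basis of $U$, and call them \emph{slack} neurons. Their number is between $1$ and $2(2q+4)=4k+16$. Let $\bar\theta$ consist of the \emph{chain} neurons $\xi_1(1,0),\dots,\xi_k(1,0)$ and the slack neurons. Given $m\ge5k+16$, split one slack neuron so that $\bar\theta$ has exactly $m$ neurons, all non-zero. Put $\hat Y=F(\bar\theta)$ and $Y=\Lambda+\hat Y$. Neither depends on $m$. By Lemma~\ref{lem:vec}, $m^*\le5k+16$, and $\Theta_m^*$ is the set of tight networks with fit $\hat Y$.

\paragraph{Step 4: optimal networks near $\bar\theta$.} In a tight network close enough to $\bar\theta$, every neuron is central and lies on the same half-plane as in $\bar\theta$. Denote its chain neurons by $\xi_i(a_i,b_i)$, and put $t_i=\varsigma_{i-1}b_i$. By \eqref{eq:out}, the fit agrees with $\hat Y$ at $x^{(0)}$ exactly when $t_1\le0$. For $1\le i<k$, the row of $\hat Y$ at $x^{(i)}$ is $(1,0)$, and the fit agrees with it exactly when
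\begin{equation}\label{eq:chain}
(a_i-t_i)a_i=1-\sigma(t_{i+1})a_{i+1},\qquad(a_i-t_i)t_i=\sigma(t_{i+1})^2 .
\end{equation}
Here $a_i-t_i>0$, so the second equation shows that $t_i\le0$ implies $t_{i+1}\le0$. Hence every optimal network near $\bar\theta$ has $t_k\le0$.

\paragraph{Step 5: nearly optimal networks.} Let $t>0$ be small, and set $t_k=t$ and $a_k=1$. Solve \eqref{eq:chain} for $i=k-1,\dots,1$ by
\[
a_i=\frac{1-t_{i+1}a_{i+1}}{d_i},\qquad t_i=\frac{t_{i+1}^2}{d_i},\qquad d_i=\sqrt{1-t_{i+1}a_{i+1}-t_{i+1}^2}.
\]
As $t\downarrow0$, we have $a_i\to1$, $t_i\to0$ and $t_1=(1+o(1))\,t^{2^{k-1}}$.

By Step 3, this change of the chain neurons moves the base rows of the fit by a vector in $U$ that tends to zero. Cancel this vector by multiplying the slack neurons by positive factors that tend to one. By \eqref{eq:out}, the chain rows are unaffected.

The resulting network $\theta_t$ is tight. Its fit differs from $\hat Y$ only at $x^{(0)}$, where the error is $t_1(a_1,b_1)$. By \eqref{eq:vecgap}, $\eps(\theta_t)=(\frac12+o(1))\,t^{2^k}$. Finally, $\theta_t\to\bar\theta\in\Theta_m^*$, so the optimal networks nearest to $\theta_t$ also tend to $\bar\theta$. By Step 4 they have $t_k\le0$, whereas $\theta_t$ has $t_k=t$. Since $t_k$ is, up to sign, a coordinate of the network, $\dist(\theta_t,\Theta_m^*)\ge t$. \qed

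\section{Proofs of intermediate results}

\subsection{Proof of Lemma~\ref{lem:cert}}

The subsampled program is coercive, so it has a solution $(\bar w_i)$, with fit $\bar z$. Since $\ell$ is finite and convex, the optimality conditions give $-\lambda\in\partial\ell(\bar z)$ such that each $\bar w_i$ minimizes $\beta\|w\|-\ip\lambda{A_iw}$ over $Q_i$. By homogeneity, this minimum is zero. Hence
\[
\cP_I=\ell(\bar z)+\ip\lambda{\bar z}=\min(\ell+\ip\lambda\cdot).
\]
Let $\beta v_i$ be the projection of $A_i^\top\lambda$ onto the convex cone $Q_i$. Then $\ip\lambda{A_iw}\le\beta\ip{v_i}w$ on $Q_i$, with equality at $w=v_i$. In particular $\beta\|v_i\|^2=\ip\lambda{b_i}\le\beta\|v_i\|$, so $\|v_i\|\le1$. If $Bc\in Z$, the blocks $c_iv_i$ have objective $\ell(Bc)+\beta\sum_ic_i=\ell(Bc)+\ip\lambda{Bc}=\cP_I$. This proves (a).

For (b), write
\[
\cL(\theta)=\ell(z)+\ip\lambda z+\sum_j\Big[\frac\beta2(\|u_j\|^2+\alpha_j^2)-|\alpha_j|\ip\lambda{A_{i(j)}u_j}\Big].
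\]
Bound the last inner product above by $\beta\ip{v_{i(j)}}{u_j}$, and complete the square. \qed

\subsection{Proof of Lemma~\ref{lem:mass}}

For a set $S$ of column indices, let $K_S$ be the cone generated by the columns $b_i$, $i\in S$. Let $c^S$ be $c$ with its coordinates outside $S$ set to zero. Disjoint polyhedra are at positive distance, and there are finitely many sets $S$. So there is $r_1>0$ such that $\dist(K_S,Z)<r_1$ implies $K_S\cap Z\ne\varnothing$.

(a) If $r=0$, take $c^*=c$. Otherwise let $S=\{i:c_i>r\}$. Then $\|c-c^S\|_1\le Cr$ and $\dist(Bc^S,Z)\le Cr$, and the latter is less than $r_1$ if $r_0$ is small. The polyhedron
\[
\{c'\ge0:\supp c'\subseteq S,\ Bc'\in Z\}
\]
is therefore non-empty. Hoffman's theorem \cite{Hoffman} bounds the distance to a non-empty polyhedron by a constant times the violation of its defining inequalities. It gives a point $c^*$ of this polyhedron with $\|c^*-c^S\|_1\le Cr$. Thus $\|c^*-c\|_1\le Cr$, and
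\[
\chi^2(c^*,c)\le\sum_{i\notin S}c_i+\frac{\|c^*-c^S\|^2}r\le Cr .
\]

(b) Fix $\tau>0$ with $\tau\sum_i\|b_i\|<r_1/2$, and let $S=\{i:c_i>\tau\}$. If $r<r_1/2$, then $\|Bc^S-z\|<r_1$, so $z\in K_S$. By hypothesis, the columns in $S$ span the range of $B$, which contains $z-Bc$. Hence there is $e$, supported in $S$, with $Be=z-Bc$ and $\|e\|_1\le Cr$. If $Cr_0\le\tau$, then $c^*=c+e$ is non-negative, and $\chi^2(c^*,c)\le\|e\|^2/\tau\le Cr^2$. \qed

\subsection{Proof of Lemma~\ref{lem:regular}}

Let $c\ge0$ satisfy $Bc=z$. Let $\theta_c\in\Theta_m$ consist of the neurons $\sqrt{c_i}(v_i,s_i)$, padded with zeros. Its loss is $\ell(z)+\beta\sum_ic_i=\ell(z)+\ip\lambda z=\cP_m^*$.

Suppose first that $m\le m^*$. We show that $|\supp c|=m$, so that $\supp c$ indexes all the columns. If not, $\theta_c$ has a zero neuron, and we argue as in \cite{HV}. Replacing that neuron by $t(u,s)$, with $\|u\|=1$ and $s=\pm1$, changes the loss by $t^2(\beta-s\ip\lambda{\sigma(Xu)})+O(t^4)$. Optimality forces $|\ip\lambda{\sigma(Xu)}|\le\beta\|u\|$ for all $u$. Every network $\theta$, of any width, then satisfies
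\[
\cL(\theta)\ge\ell(F(\theta))+\ip\lambda{F(\theta)}\ge\ell(z)+\ip\lambda z=\cL(\theta_c).
\]
So $\theta_c$ attains $\cP^*$ with fewer than $m^*$ non-zero neurons, which is impossible.

Suppose next that $m>m^*=\rho$. Then $\cL(\theta_c)=\cP^*$, so $z=\hat y$, $\lambda=\lambda^*$, and the range of $B$ lies in $V$. By Carath\'eodory's theorem for cones, $z=Bc'$ for some $c'\ge0$ whose support lies in $\supp c$ and indexes linearly independent columns. The network $\theta_{c'}$ also attains $\cP^*$, so $|\supp c'|\ge m^*=\dim V$. These columns therefore span $V$. \qed

\subsection{Proof of Lemma~\ref{lem:vec}}

The map $\xi\mapsto(\phi(\xi),\|\xi\|^2)$ is positively homogeneous of degree two. By Carath\'eodory's theorem for cones, any network can be replaced by one with $nK+1$ neurons and the same fit and norm. So some network $\bar\theta$ attains $\cP^*$. Put $\hat Y=F(\bar\theta)$ and $\Lambda=Y-\hat Y$. Appending a neuron $t\xi$ changes the loss by $t^2h_\Lambda(\xi)+O(t^4)$, so $\Lambda\in\cD$. Multiplying a neuron $\bar\xi_j$ by $\sqrt{1+t}$, for small $t$ of either sign, changes the loss by $th_\Lambda(\bar\xi_j)+O(t^2)$, so $\bar\xi_j$ is tight.

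For any decomposition as in the statement, expanding the square gives
\[
\cL(\theta)=\tfrac12\|\Lambda\|^2+\ip\Lambda{\hat Y}+\tfrac12\|F(\theta)-\hat Y\|^2+\sum_jh_\Lambda(\xi_j).
\]
The last two terms are non-negative, and they vanish at a tight network with fit $\hat Y$. The first two terms therefore add up to $\cP^*$. \qed

\subsection{Proof of Lemma~\ref{lem:copos}}\label{app:copos}

We use induction on $p$, the case $p=0$ being trivial. By homogeneity and compactness, it suffices to prove the bound near each unit vector $\bar w\ge0$. This is clear if $q(\bar w)>0$, so let $q(\bar w)=0$. Then $\bar w$ minimizes $q$ on the orthant, and $a:=H\bar w\ge0$.

For $w\ge0$ near $\bar w$, let $t=\min\{w_l/\bar w_l:\bar w_l>0\}\ge\frac12$. The vector $w'=w-t\bar w$ is non-negative and vanishes at some index $l_0$. Moreover,
\[
q(w)=2t\ip a{w'}+q(w'),
\]
and both terms are non-negative. Obtain $w''$ from $w'$ by setting to zero the coordinates with $a_l>0$. Then $\|w'-w''\|\le Cq(w)$. Since $q$ is Lipschitz on bounded sets, it follows that $q(w'')\le Cq(w)$.

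Apply the induction hypothesis to the principal submatrix of $H$ on $\{l\ne l_0:a_l=0\}$. It gives $\tilde w\ge0$, supported on this set, with $q(\tilde w)=0$ and $\|w''-\tilde w\|\le C\sqrt{q(w)}$. Finally, $q(t\bar w+\tilde w)=2t\ip a{\tilde w}=0$. Hence $\dist(w,Z_H)\le\|w'-\tilde w\|\le C\sqrt{q(w)}$. \qed

\end{document}
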